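# On the Price of Sparse Weights in the Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonsingular real symmetric saddle-point systems with $p$ constraints, whose $(1,1)$ block $A$ is replaced by $A+BWB^T$. We ask how the attainable conditioning depends on the number $m$ of nonzero entries of the symmetric weight $W$. For $2p\le m\le p^2$, some weight of norm $O(1)$ gives a Schur complement of norm $O(p/\sqrt m)$. We construct sparse, ill-conditioned systems with indefinite $A$ on which this is optimal up to a factor of order $\sqrt{\log(ep^2/m)}$. On these systems every symmetric weight with $m$ nonzeros, whatever its norm, is worse than a dense weight by a factor $\Omega(p/\sqrt{m\log(ep^2/m)})$ in the product of the condition numbers of the augmented matrix and its $(1,1)$ block. The upper bound follows from a general result. For the same range of $m$, every real $p\times p$ matrix has a perturbation of norm at most one, with at most $m$ nonzeros, after which its smallest singular value is $\Omega(\sqrt m/p)$.

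**Key words.** indefinite linear systems, augmented Lagrangian, sparsity, condition number, Schur complement, lower bounds

**AMS subject classifications.** 65F35, 65F50, 15A18, 60B20

## 1. Introduction

The augmented Lagrangian technique is a standard way of preparing a saddle-point system for a solver that must invert the $(1,1)$ block. Given an $n\times n$ matrix $A$, an $n\times p$ matrix $B$, and a $p\times p$ weight $W$, it replaces

$$
\mathcal K=\begin{pmatrix}A&B\\B^T&0\end{pmatrix}
\qquad\text{by}\qquad
\mathcal K(W)=\begin{pmatrix}A(W)&B\\B^T&0\end{pmatrix},\quad A(W)=A+BWB^T. \tag{1.1}
$$

A matching change of the right-hand side preserves the solution. See [4, 11] for background and applications.

Golub and Greif [12] judge a weight by its effect on three matrices: $\mathcal K(W)$, $A(W)$, and the Schur complement $S(W)=B^TA(W)^{-1}B$. They analyze the choice $W=\gamma I$, mainly for definite or semidefinite $A$, and report good results with $\gamma=\|A\|/\|B\|^2$. They also note similar behavior in experiments with indefinite $A$, and they suggest diagonal weights of zeros and ones as a way to limit fill-in. Bradley and Greif [5] develop the last idea for semidefinite $A$.

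Each nonzero entry of $W$ adds an outer product of two columns of $B$ to the $(1,1)$ block. It is therefore natural to ask how much better than a scalar weight one can do, and how many nonzero entries the improvement costs.

This leads to the problem of making $\|(Z+W)^{-1}\|$ small, where $Z$ is an arbitrary $p\times p$ matrix and $\|W\|\le1$. The problem has been studied mostly for random $W$. A bound of order $p$ holds for diagonal perturbations of symmetric matrices [18] and for dense Gaussian perturbations [2, 14]. Sparse random perturbations give polynomial or quasi-polynomial bounds when $\|Z\|$ is polynomially bounded [15, 16]. For $Z$ of bounded norm, Chenakkod, Dereziński, Dong, and Rudelson [6] attain order $p$ with a dense perturbation described by $O(p)$ numbers. Perturbations that are adapted to the matrix are considered in [7].

An adapted dense $W$ achieves $\|(Z+W)^{-1}\|\le 1$, by the singular value decomposition. With $O(p)$ nonzero entries, we know of no earlier general bound of order smaller than $p$. Nor do we know of a lower bound that covers all adapted sparse choices.

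**Scope of this paper.** For $2p\le m\le p^2$, we show that the best value of $\|(Z+W)^{-1}\|$ attainable with $m$ nonzeros lies, for the worst $Z$, between constant multiples of

$$
\phi(m)=\frac{p}{\sqrt{m\log(ep^2/m)}}\qquad\text{and}\qquad \frac p{\sqrt m}. \tag{1.2}
$$

This holds for general real matrices, and also when $Z$ and $W$ are both symmetric. Thus an average of two well-chosen entries per row reduces the order from $p$ to $\sqrt p$, while order one requires a constant fraction of all entries.

We transfer both bounds to (1.1). The systems that realize the lower bound are sparse and ill-conditioned, and their $(1,1)$ block is indefinite. Our results concern the existence of weights, and we do not address the cost of computing them.

**Assumptions throughout.**

- $A$ and $B$ are real, $A$ is symmetric, $p\ge2$, and $\mathcal K$ is nonsingular. No definiteness is assumed.
- Matrices are real unless stated otherwise.
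- $\|\cdot\|$ is the spectral norm, $\kappa_2$ is the associated condition number, and $\operatorname{nnz}$ counts nonzero entries. For symmetric matrices, $\preceq$ is the semidefinite order and $|Q|=(Q^2)^{1/2}$.

In section 2 we reduce (1.1) to a problem of order $p$. The upper bound is proved in section 3, and the examples are constructed in section 4. Section 5 contains concluding remarks.

## 2. The augmented system and its Schur complement

Write

$$
\mathcal K^{-1}=\begin{pmatrix}X&Y\\Y^T&-Z\end{pmatrix}. \tag{2.1}
$$

The following is a restatement of a known identity; see [9] and [12, Prop. 2.1].

**PROPOSITION 2.1.** *For every real or complex $W$, the matrix $\mathcal K(W)$ is nonsingular. The matrix $A(W)$ is nonsingular if and only if $Z+W$ is, and in that case*

$$
S(W)=(Z+W)^{-1},\qquad A(W)^{-1}=X+YS(W)Y^T. \tag{2.2}
$$

*Proof.* Since $XB=0$ and $Y^TB=I$, we have

$$
\mathcal K(W)=\begin{pmatrix}I&BW\\0&I\end{pmatrix}\mathcal K,\qquad
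\mathcal K(W)^{-1}=\begin{pmatrix}X&Y\\Y^T&-(Z+W)\end{pmatrix}. \tag{2.3}
$$

The assertions follow by block inversion. ∎

For $\gamma>0$ the matrix $Z+i\gamma I$ is nonsingular, so we may define

$$
\nu(\gamma)=\|(A+i\gamma BB^T)^{-1}\|.
$$

This will be our reference value for $\|A(W)^{-1}\|$. If $A\succeq0$, then comparing quadratic forms gives $\nu(\gamma)\le\sqrt2\,\|A(\gamma I)^{-1}\|$.

**COROLLARY 2.2.** *Let $W$ be symmetric, with $\|W-\gamma I\|\le\gamma/2$ and $A(W)$ nonsingular. Then*

$$
\kappa_2(\mathcal K(W))\le\left(1+\tfrac32\gamma\|B\|\right)^2\kappa_2(\mathcal K),\qquad
\|A(W)^{-1}\|\le\big(3+4\gamma\|S(W)\|\big)\,\nu(\gamma).
$$

*Proof.* The first bound follows from (2.3). For the second, let $G=(Z+i\gamma I)^{-1}$ and $M=i\gamma I-W$, so that $\|M\|\le2\gamma$. The imaginary part of $A(i\gamma I)^{-1}$ is $-\gamma YGG^*Y^T$. Hence $\|YG\|^2\le\nu(\gamma)/\gamma$. Two applications of the resolvent identity give

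$$
A(W)^{-1}=A(i\gamma I)^{-1}+YG\,\big(M+MS(W)M\big)\,(YG)^T,
$$

and the bound follows by taking norms. ∎

Among $p+1$ equally spaced points of $[\gamma/2,3\gamma/2]$, including the endpoints, one is at distance at least $\gamma/(2p)$ from the spectrum of $-Z$. Thus some scalar weight in this interval satisfies

$$
\gamma\|S(W)\|\le2p. \tag{2.4}
$$

This is the bound we set out to improve.

## 3. A method of constructing sparse weights

Suppose we want $Z+W$ to have no eigenvalue in an interval of length about $\eta$ around zero. After a suitable shift, only $O(p\eta)$ eigenvalues lie there, and a dense correction $E$ of that rank removes them. Approximating $E$ to accuracy $\eta/2$ by the entrywise sampling bound of [8] takes $O(p^2\eta\log p)$ entries. We reduce the count to $O(p+p^2\eta^2)$ by preserving the spectral gap without requiring such an approximation.

We use moving barrier functions, an idea of Batson, Spielman, and Srivastava [3]. Here the gap lies in the interior of the spectrum, and the shifts caused by eigenvalues on its two sides must be compensated. This is done by the nonlinear update (3.2), a parametrization familiar from the $T$-matrix of scattering theory.

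### 3.1. Estimates for a single update

We use repeatedly that, for symmetric $T$, the quantity $\operatorname{tr}(M_1TM_2T)$ is nonnegative and monotone in $M_1,M_2\succeq0$. Also, $\operatorname{tr}(MTMT)=\|M^{1/2}TM^{1/2}\|_F^2$ for $M\succeq0$.

For symmetric $H$ and $0<a<\sigma_{\min}(H)$, define

$$
P=(H^2-a^2I)^{-1},\qquad Q=HP,\qquad R=P+2a^2P^2=Q^2+a^2P^2. \tag{3.1}
$$

Note that $0\prec aP\preceq|Q|$.

**LEMMA 3.1.** *Let $T$ be symmetric with $\operatorname{tr}(|Q|T|Q|T)\le1/16$. Then*

$$
\Delta=(I-TQ)^{-1}T=T+T(Q^{-1}-T)^{-1}T \tag{3.2}
$$

*is well defined and symmetric, $\pm(\Delta-T)\preceq2T|Q|T$, and $\sigma_{\min}(H+\Delta)>a$. Moreover,*

$$
\operatorname{tr}\big((H+\Delta)^2-a^2I\big)^{-1}\le\operatorname{tr}P-2\operatorname{tr}(PQT)+2\operatorname{tr}(RTPT). \tag{3.3}
$$

*Proof.* The matrix $\hat T=|Q|^{1/2}T|Q|^{1/2}$ has norm at most $1/4$. Therefore

$$
(Q^{-1}-T)^{-1}=|Q|^{1/2}(\operatorname{sign}Q-\hat T)^{-1}|Q|^{1/2},
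$$

where the middle factor has norm at most $4/3$. This proves the assertions about $\Delta$ and $\Delta-T$. It also gives $\||Q|^{1/2}\Delta|Q|^{1/2}\|\le\frac14+\frac1{12}=\frac13$.

For real $z$ with $|z|\le a$ we have $|(H-zI)^{-1}|\preceq|Q|+aP\preceq2|Q|$. Hence $(H-zI)^{-1}\Delta$ has spectral radius at most $2/3$, and $H+\Delta-zI$ is nonsingular. Thus $\sigma_{\min}(H+\Delta)>a$.

Let $G_\pm=(H\mp aI)^{-1}=Q\pm aP$. Then $(H+\Delta\mp aI)^{-1}=G_\pm-G_\pm T_\pm G_\pm$, where, by (3.2),

$$
T_\pm=(I+\Delta G_\pm)^{-1}\Delta=(I\pm aTP)^{-1}T=T\mp aT(P^{-1}\pm aT)^{-1}T.
$$

Since $aP\preceq|Q|$, we have $\|aP^{1/2}TP^{1/2}\|\le1/4$. Consequently $T-T_+$ and $T_--T$ are both at most $\frac43aTPT$.

The quantity $2a\operatorname{tr}P=\operatorname{tr}G_+-\operatorname{tr}G_-$ changes under the update by

$$
-\operatorname{tr}(G_+^2T_+)+\operatorname{tr}(G_-^2T_-)
\le-\operatorname{tr}\big((G_+^2-G_-^2)T\big)+\tfrac43a\operatorname{tr}\big((G_+^2+G_-^2)TPT\big).
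$$

Substituting $G_+^2-G_-^2=4aPQ$ and $G_+^2+G_-^2=2R$ yields (3.3). ∎

The next estimate will control the norm of the weight.

**LEMMA 3.2.** *Let $L\succ0$ and $\Omega\succeq0$, and let $T$ and $\Delta$ be symmetric with $\Delta\preceq T+\Omega$. If $\operatorname{tr}(LTLT)\le1/16$ and $\operatorname{tr}(L\Omega)\le1/4$, then $L^{-1}-\Delta\succ0$ and*

$$
\operatorname{tr}(L^{-1}-\Delta)^{-1}\le\operatorname{tr}L+\operatorname{tr}(L^2T)+4\operatorname{tr}(L^2TLT)+2\operatorname{tr}(L^2\Omega).
$$

*Proof.* Both $\hat T=L^{1/2}TL^{1/2}$ and $\hat\Omega=L^{1/2}\Omega L^{1/2}$ have norm at most $1/4$. Hence

$$
L^{-1}-\Delta\succeq L^{-1/2}(I-\hat T-\hat\Omega)L^{-1/2}\succ0.
$$

By operator convexity of the inverse,

$$
(I-\hat T-\hat\Omega)^{-1}\preceq\tfrac12(I-2\hat T)^{-1}+\tfrac12(I-2\hat\Omega)^{-1}\preceq I+\hat T+4\hat T^2+2\hat\Omega.
$$

Take the trace against $L$. ∎

### 3.2. Replacing a dense correction by a sparse one

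Let $\mathcal S$ be either the space of all symmetric $N\times N$ matrices or, for even $N$, the subspace whose two diagonal blocks of order $N/2$ vanish. The second choice will handle nonsymmetric matrices.

In both cases $\mathcal S$ has an orthonormal basis $\{T_\alpha\}$ chosen from the matrices $e_je_j^T$ and $(e_je_k^T+e_ke_j^T)/\sqrt2$, $j<k$. For $M\succeq0$, summing over all of these matrices shows that

$$
\sum_\alpha T_\alpha MT_\alpha\preceq\tfrac12\big((\operatorname{tr}M)I+M\big)\preceq(\operatorname{tr}M)I. \tag{3.4}
$$

**PROPOSITION 3.3.** *Let $N\le m\le N^2$ and $\eta=10^{-4}\sqrt m/N$. Suppose that $H_0\in\mathcal S$ satisfies*

$$
\operatorname{tr}(H_0^2+\eta^2I)^{-1}\le5N/\eta. \tag{3.5}
$$

*Then there is $V\in\mathcal S$ with $\operatorname{nnz}(V)\le m$, $\|V\|\le3$, and $\sigma_{\min}(H_0+V)\ge\eta/6$.*

*Proof.* We proceed in four steps.

*1. The dense correction.* By (3.5), at most $10N\eta$ eigenvalues of $H_0$ lie in $(-\eta,\eta)$. Move each of them away from zero by $\eta$, and call the result $H_1=H_0+E$. For the second choice of $\mathcal S$, do this by increasing the small singular values of the off-diagonal block, so that $E\in\mathcal S$. An eigenvalue $\lambda$ is replaced by one of modulus at least $\max\{|\lambda|,\eta\}$. Hence

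$$
\sigma_{\min}(H_1)\ge\eta,\quad \operatorname{tr}H_1^{-2}\le10N/\eta,\quad \|E\|\le\eta,\quad \|E\|_F^2\le10N\eta^3. \tag{3.6}
$$

*2. A minimization problem.* For $s\in[0,1]$ and $V\in\mathcal S$, put

$$
U=V-sE,\qquad H=H_1+U,\qquad a=\tfrac12\eta e^{-s},\qquad b=1+s.
$$

Thus $s$ is the fraction of $E$ that has been replaced by $V$. Call $(s,V)$ admissible if $\sigma_{\min}(H)>a$ and $\|U\|<b$. For such a pair define $P,Q,R$ by (3.1), let $L_\pm=(bI\mp U)^{-1}$, and set

$$
\Psi=\frac1N\operatorname{tr}(aP+L_++L_-),\qquad f(s,V)=\Psi+\frac{10\operatorname{nnz}(V)}m-s.
$$

By (3.6), $f(0,0)\le20/3+2<9$. Every admissible pair with $f\le9$ satisfies

$$
\Psi\le10,\qquad\operatorname{nnz}(V)\le m. \tag{3.7}
$$

The first inequality keeps $H^2-a^2I$ and $bI\mp U$ uniformly positive definite. Since $\operatorname{nnz}$ is lower semicontinuous, these pairs form a compact set, and $f$ attains its minimum.

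Fix a minimizer $(s,V)$. If $s=1$, then $H=H_0+V$, $\sigma_{\min}(H)>\eta/(2e)$, and $\|V\|\le2+\eta$, which proves the proposition. We assume $s<1$ and derive a contradiction.

*3. Optimality conditions.* Put

$$
\Lambda=L_+^2+L_-^2,\qquad\Sigma=|Q|+L_++L_-,\qquad\Gamma=\frac1N\big(-2aPQ+L_+^2-L_-^2\big).
$$

The matrix $\Gamma$ is the gradient of $\Psi$ with respect to $U$, and $\partial_a(a\operatorname{tr}P)=\operatorname{tr}R$. The right derivative of $f$ in $s$ is nonnegative, which means that

$$
\omega:=1+\frac{a\operatorname{tr}R+\operatorname{tr}\Lambda}N\le-\operatorname{tr}(\Gamma E). \tag{3.8}
$$

Next we vary $V$. Define $g_\alpha=\operatorname{tr}(\Gamma T_\alpha)$ and

$$
h_\alpha=\frac{2a}N\operatorname{tr}(RT_\alpha PT_\alpha)+\frac4N\operatorname{tr}(\Lambda T_\alpha\Sigma T_\alpha)+\frac{16}m\operatorname{tr}(\Sigma T_\alpha\Sigma T_\alpha)>0.
$$

Take $T=tT_\alpha$ with $t=\pm(mh_\alpha)^{-1/2}$. Then $\operatorname{tr}(\Sigma T\Sigma T)\le1/16$, so Lemma 3.1 applies. The matrix $\Delta$ of (3.2) is supported on the rows and columns that support $T$, and so has at most four nonzero entries. It belongs to $\mathcal S$: for the second choice of $\mathcal S$, both $T$ and $Q$ anticommute with $\operatorname{diag}(I,-I)$, and therefore so does $\Delta$.

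Lemma 3.2 applies to $L_\pm$, $\pm T$, and $\pm\Delta$, with $\Omega=2T|Q|T$. Together the two lemmas show that $(s,V+\Delta)$ is admissible, and that $\Psi$ increases by at most $tg_\alpha+t^2h_\alpha$. By minimality,

$$
0\le tg_\alpha+\frac1m+\frac{40}m
$$

for both signs of $t$. Hence

$$
g_\alpha^2\le41^2h_\alpha/m. \tag{3.9}
$$

*4. Summation.* Since $a\ge\eta/6$, (3.7) gives $\operatorname{tr}P\le60N/\eta$. Since $|Q|\preceq P^{1/2}+aP$ and $\eta\le1$, it also gives

$$
\operatorname{tr}\Sigma\le\sqrt{N\operatorname{tr}P}+10N\le18N/\sqrt\eta.
$$

Using (3.4) and $m\ge N$, we obtain

$$
\sum_\alpha h_\alpha\le\frac N\eta\left(120\,\frac{a\operatorname{tr}R}N+72\,\frac{\operatorname{tr}\Lambda}N+5184\right)\le5184\,\frac{N\omega}\eta.
$$

Because $E\in\mathcal S$, the Cauchy–Schwarz inequality, (3.6), (3.8), and (3.9) now imply

$$
\omega^2\le\|E\|_F^2\sum_\alpha g_\alpha^2\le10\cdot41^2\cdot5184\,\frac{N^2\eta^2}m\,\omega<0.9\,\omega.
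$$

This contradicts $\omega\ge1$. ∎

### 3.3. Choice of the starting matrix

It remains to arrange (3.5) using $p$ nonzero entries. Part (a) below is the averaging argument that underlies Wegner's estimate [18]. Part (b) uses a maximal determinant, in the spirit of [13].

**LEMMA 3.4.** *Let $Z$ be $p\times p$ and let $\eta>0$. There is a matrix $W_0$ such that the singular values $\sigma_1\le\dots\le\sigma_p$ of $Z+W_0$ satisfy*

$$
\sum_j(\sigma_j^2+\eta^2)^{-1}\le5p/\eta. \tag{3.10}
$$

(a) *If $Z$ is symmetric, one may take $W_0=\beta I$ with $|\beta|\le1/2$.*

(b) *In general, one may take $W_0$ to be a signed permutation matrix.*

*Proof.* (a) The integral of the left side of (3.10) over $\beta\in[-1/2,1/2]$ is at most $\pi p/\eta$.

(b) Let $W_0$ maximize $|\det(Z+W_0)|$ among signed permutation matrices, and let $\mu$ be the maximum. A determinant is affine in each entry. Hence $|\det(Z+W')|\le\mu$ whenever $W'$ has entries in $[-1,1]$ and at most one nonzero in each row and column.

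Choose $j$ rows and $j$ columns. Set these rows and columns of $W_0$ to zero, and then put variables $x_1,\dots,x_j$ on a matching between them. Call the result $W'(x)$. Up to sign, the coefficient of $x_1\cdots x_j$ in $\det(Z+W'(x))$ is the complementary minor of $Z+W_0$. This coefficient is also the average of $x_1\cdots x_j\det(Z+W'(x))$ over $x\in\{\pm1\}^j$, so its modulus is at most $\mu$.

The case $j=p$ gives $\mu\ge1$. By Jacobi's formula, every minor of $(Z+W_0)^{-1}$ has modulus at most one. Taking the norm of the $j$th compound of this inverse gives

$$
\sigma_j^{-j}\le(\sigma_1\cdots\sigma_j)^{-1}\le\binom pj\le(ep/j)^j.
$$

Thus $\sigma_j\ge j/(ep)$. Comparison with an integral bounds the sum in (3.10) by $\pi ep/(2\eta)<5p/\eta$. ∎

**THEOREM 3.5.** *Let $2p\le m\le p^2$. For every real $p\times p$ matrix $Z$ there is a real matrix $W$ such that*

$$
\operatorname{nnz}(W)\le m,\qquad\|W\|\le1,\qquad\sigma_{\min}(Z+W)\ge c\,\frac{\sqrt m}p,
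$$

*where $c=2\cdot10^{-6}$. If $Z$ is symmetric, then $W$ can be chosen symmetric, with at most $m-p$ nonzero entries off the diagonal.*

*Proof.* For symmetric $Z$, use Proposition 3.3 with $N=p$ and with $m-p$ in place of $m$. Take $H_0=4Z+W_0$, where $W_0$ is given by Lemma 3.4(a) for $4Z$. Set $W=(W_0+V)/4$.

For general $Z$, use the second choice of $\mathcal S$, with $N=2p$ and with $2(m-p)$ in place of $m$. Let the upper right block of $H_0$ be $4Z+W_0$, where $W_0$ is given by Lemma 3.4(b). Set $W=(W_0+V_{12})/4$, where $V_{12}$ is the upper right block of $V$.

In both cases $\eta\ge10^{-4}\sqrt m/(2p)$ and $\sigma_{\min}(Z+W)\ge\eta/24$. ∎

**COROLLARY 3.6.** *For every system (1.1), every $\gamma>0$, and $2p\le m\le p^2$, there is a symmetric positive definite $W$ with $\operatorname{nnz}(W)\le m$ and $\|W-\gamma I\|\le\gamma/2$, such that $A(W)$ is nonsingular and*

$$
\gamma\|S(W)\|\le C\frac p{\sqrt m},\qquad
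\|A(W)^{-1}\|\le C\frac p{\sqrt m}\,\nu(\gamma). \tag{3.11}
$$

*Here $C$ is an absolute constant. In addition, $\kappa_2(\mathcal K(W))\le(1+\frac32\gamma\|B\|)^2\kappa_2(\mathcal K)$.*

*Proof.* Apply Theorem 3.5 to $(2/\gamma)(Z+\gamma I)$ to obtain $W'$, and set $W=\gamma I+(\gamma/2)W'$. Then use Proposition 2.1 and Corollary 2.2. ∎

## 4. Examples that require dense weights

We first find a matrix $Z$ that is unfavorable for all sparse weights at once. We then realize it by a sparse linear system. Throughout this section,

$$
\tau=\tau(W)=\sqrt{1+\|W\|^2}.
$$

### 4.1. A randomly generated matrix

The argument is a quantitative relative of the counting that shows generic matrices to be rigid [17]. It needs a probability estimate that is uniform in $W$, which we obtain by passing from matrices to their graphs.

Let $d(Z,W)$ be the sine of the smallest principal angle between the subspaces $\{(x,Zx)\}$ and $\{(x,-Wx)\}$ of $\mathbb R^{2p}$. Writing down orthonormal bases gives

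$$
d(Z,W)=\sigma_{\min}\big((I+ZZ^T)^{-1/2}(Z+W)(I+W^TW)^{-1/2}\big). \tag{4.1}
$$

If $S=(Z+W)^{-1}$ exists, then $S[I,\ Z]=[0,\ I]+S[I,\ -W]$. Therefore

$$
d(Z,W)^{-1}\le\tau(1+\tau\|S\|)\le\tau^2(1+\|S\|). \tag{4.2}
$$

We also have

$$
d(Z,W')\le\delta\ \text{ and }\ \|W-W'\|\le\delta\quad\Longrightarrow\quad d(Z,W)\le2\delta, \tag{4.3}
$$

because some unit vector in the graph of $-W'$ is then within distance $\delta$ of each of the other two graphs.

We use two classical distributions.

- The circular orthogonal ensemble [10] is a distribution on complex symmetric unitary $p\times p$ matrices $U$. It is invariant under $U\mapsto M^TUM$ for every unitary $M$. Relative to the uniform probability measure, its eigenangles have density $c_p^{-1}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|$, where $c_p=\Gamma(1+p/2)/\Gamma(3/2)^p$ and $\Gamma$ now denotes the gamma function.
- Consider a fixed and a uniformly random $p$-dimensional subspace of $\mathbb R^{2p}$. The squared sines of their principal angles have density proportional to $\prod_j(x_j(1-x_j))^{-1/2}\prod_{j<k}|x_j-x_k|$ on $[0,1]^p$; see [1].

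**LEMMA 4.1.** *There is a random $p\times p$ matrix $Z$ such that, for every fixed $W$ and $0<\delta<1$,*

$$
\Pr\{d(Z,W)>\delta\}\le5^p\exp(-\delta^2p^2/8).
$$

*The same is true with $Z$ and $W$ restricted to symmetric matrices.*

*Proof.* Put $r=\sqrt{1-\delta^2}$. In the general case, let the graph of $Z$ be a uniformly random subspace. The event in question is that all $x_j>\delta^2$. In the integral of the density substitute $1-x_j=r^2(1-y_j)$, and use $x_j\ge y_j$. The probability is then at most $r^{2p-p+p(p-1)}=r^{p^2}$, which suffices.

In the symmetric case, consider the Cayley transform $\mathcal C(Z)=(Z-iI)(Z+iI)^{-1}$. It maps the real symmetric matrices bijectively onto the symmetric unitary matrices that do not have the eigenvalue $1$. Let $U=\mathcal C(Z)$ be drawn from the circular orthogonal ensemble. Since

$$
\mathcal C(Z)-\mathcal C(-W)=2i(Z+iI)^{-1}(Z+W)(iI-W)^{-1},
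$$

(4.1) gives $2d(Z,W)=\sigma_{\min}(U-\mathcal C(-W))$. Write $\mathcal C(-W)=M^2$, with $M$ symmetric and unitary. As $M^{-1}UM^{-1}$ has the distribution of $U$, the variable $d(Z,W)$ has the distribution of $\min_j|\sin(\theta_j/2)|$.

Let $t_l$ be the Chebyshev polynomial of degree $l$. Define $\pi_0=1$ and

$$
\pi_l(e^{i\theta})=2r^le^{il\theta/2}\,t_l\big(r^{-1}\cos(\theta/2)\big),\qquad l\ge1.
$$

Then $\pi_l$ is a monic polynomial of degree $l$, and $|\pi_l(e^{i\theta})|\le2r^l$ when $|\sin(\theta/2)|>\delta$. On the event in question, Hadamard's inequality gives

$$
\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|=\Big|\det\big[\pi_{l-1}(e^{i\theta_j})\big]_{j,l=1}^p\Big|\le(2\sqrt p)^p\,r^{p(p-1)/2}.
$$

Finally, $c_p\ge(p/2e)^{p/2}$. The probability is thus at most $(2\sqrt{2e})^p\exp(-\delta^2p(p-1)/4)$, which implies the assertion. ∎

**THEOREM 4.2.** *There is a real $p\times p$ matrix $Z$ with the following property. If $p\le m\le p^2$, $\operatorname{nnz}(W)\le m$, and $Z+W$ is nonsingular, then*

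$$
\big(1+\|W\|^2\big)\big(1+\|(Z+W)^{-1}\|\big)\ge\phi(m)/13. \tag{4.4}
$$

*The same is true with $Z$ and $W$ restricted to symmetric matrices.*

*Proof.* Fix $m$, and put $\ell=\log(ep^2/m)\ge1$ and $\delta=\sqrt{40}/\phi(m)$. It suffices to bound the left side of (4.4) below by $1/(2\delta)$. This is immediate if $\delta\ge1$ or $\|W\|>1/\delta$.

The remaining weights lie in $\binom{p^2}m\le e^{m\ell}$ balls of radius $1/\delta$, each in a normed space of dimension at most $m$. By comparison of volumes, each ball has a $\delta$-net with at most $(3/\delta^2)^m\le e^{m\ell}$ points.

Draw $Z$ as in Lemma 4.1. The probability that $d(Z,W')>\delta$ for some net point $W'$ is at most

$$
e^{2m\ell}\,5^p\,e^{-5m\ell}\le e^{-m}.
$$

These probabilities sum to less than one over $m\ge2$. Hence some $Z$ satisfies $d(Z,W')\le\delta$ at every net point, for every $m$. Now apply (4.3) and (4.2). ∎

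For $\|W\|\le1$ and $\phi(m)\ge52$, (4.4) gives $\|(Z+W)^{-1}\|\ge\phi(m)/52$. For smaller $\phi(m)$, the matrix $Z=0$ gives the same bound. Together with Theorem 3.5, this establishes (1.2).

### 4.2. A sparse linear system

The matrix $Z$ just obtained is dense, whereas the reason for using sparse weights is to keep a sparse system sparse. We now show that sparsity of the system does not remove the obstruction.

**LEMMA 4.3.** *Let $Z$ be a symmetric $p\times p$ matrix. For all sufficiently large $\rho$ there is a system (1.1) whose matrix $Z$ in (2.1) is the given one, with the following properties.*

(i) *$A$ has at most three nonzeros per row, $1\le\|A\|\le3$, and $B$ consists of the first $p$ columns of the identity. Moreover, $\kappa_2(\mathcal K)\le5\rho$ and $\nu(1)\le3\rho$.*

(ii) *Some symmetric $W_*$ with $\|W_*-I\|\le1/2$ satisfies*

$$
\kappa_2(\mathcal K(W_*))\le5\rho,\qquad\kappa_2(A(W_*))\le15\rho,\qquad\|S(W_*)\|\le2.
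$$

(iii) *Every symmetric $W$ for which $A(W)$ is nonsingular satisfies*

$$
\kappa_2(\mathcal K(W))\ge\tau\rho,\qquad\|A(W)\|\ge\tau,\qquad\|A(W)^{-1}\|\ge\tfrac13\rho\,(1+\|S(W)\|).
$$

*Proof.* Write $Z=O^T\operatorname{diag}(z_j)\,O$ with $O$ orthogonal. Using Givens rotations and a diagonal sign matrix, factor $O=O_q\cdots O_1$ into orthogonal matrices with at most two nonzeros in each row and column. Put

$$
D_\pm=\operatorname{diag}\left(\frac{\sqrt{1+z_j^2}\pm z_j}2\right)^{1/2},\qquad
D=\begin{pmatrix}D_+\\D_-\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$

The $2p\times p$ matrix $F=DO$ satisfies

$$
F^TJF=Z,\qquad F^TF=(I+Z^2)^{1/2}\succeq I. \tag{4.5}
$$

The unknowns are $v=(x_0,\dots,x_q,y_1,\dots,y_q,u)$, with $x_l,y_l\in\mathbb R^p$ and $u\in\mathbb R^{2p}$. With $\varepsilon=\rho^{-1/2}$, define $B^Tv=x_0$ and

$$
v^TAv=2\sum_{l=1}^qy_l^T(x_l-O_lx_{l-1})+2\varepsilon u^TDx_q-\varepsilon^2u^TJu. \tag{4.6}
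$$

Each row of $A$ has at most three nonzeros, and $\|A\|\le2+o(1)$ as $\rho\to\infty$. The first block column of $A(W)$ contains $W$ and $-O_1$. Hence $\|\mathcal K(W)\|\ge\|A(W)\|\ge\tau$, and in particular $\|A\|\ge1$.

First take $\varepsilon=1$. With zero right-hand sides, the equations belonging to $y_1,\dots,y_q$ and $x_1,\dots,x_q$ determine these unknowns uniquely from $x_0$ and $u$. They give $x_q=Ox_0$ and $-O_1^Ty_1=F^Tu$. Eliminating these unknowns reduces $A(W)$ and $\mathcal K(W)$ to

$$
\begin{pmatrix}W&F^T\\F&-J\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}W&F^T&I\\F&-J&0\\I&0&0\end{pmatrix}.
$$

It follows that $\mathcal K$ is nonsingular and that the last diagonal block of $\mathcal K^{-1}$ is $-F^TJF=-Z$. The $(u,u)$ blocks of $\mathcal K(W)^{-1}$ and $A(W)^{-1}$ are, respectively,

$$
-J\qquad\text{and}\qquad M(W)=JF(Z+W)^{-1}F^TJ-J.
$$

A general $\varepsilon$ only rescales $u$. It leaves $Z$ unchanged and multiplies these two blocks by $\rho$. All other blocks of the inverses are multiplied by $1$ or $\sqrt\rho$. Therefore

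$$
\|\mathcal K(W)^{-1}\|\ge\rho,\qquad\|A(W)^{-1}\|\ge\rho\|M(W)\|, \tag{4.7}
$$

and for each fixed $W$ both are asymptotic equalities as $\rho\to\infty$.

By (4.5), $\|M(W)\|\ge\|S(W)\|-1$. Since $F^TJ$ has a nontrivial kernel, also $\|M(W)\|\ge1$. Hence $\|M(W)\|\ge(1+\|S(W)\|)/3$, which proves (iii).

Let $W_*=I+\frac12\operatorname{sign}(Z+I)$, with $\operatorname{sign}0=1$. The singular values of $Z+W_*$ are $|z_j+1|+\frac12$. Thus $\|S(W_*)\|\le2$, and (4.5) gives

$$
\|M(W_*)\|\le1+\max_j\frac{\sqrt{1+z_j^2}}{|z_j+1|+1/2}\le1+2\sqrt2.
$$

Similarly, $\|M(iI)\|\le2$. The remaining assertions follow from the asymptotic equalities in (4.7) for $W=0$, $W_*$, and $iI$, together with $\|A(W)\|\le\|A\|+\|W\|$ and $\|\mathcal K(W)\|\le\|A(W)\|+1$. ∎

**THEOREM 4.4.** *For every $p\ge2$ and all sufficiently large $\rho$, there is a system with properties* (i) *and* (ii) *of Lemma 4.3 for which the following holds. If $p\le m\le p^2$, $W$ is symmetric, $\operatorname{nnz}(W)\le m$, and $A(W)$ is nonsingular, then*

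$$
\kappa_2(\mathcal K(W))\ge\tau\rho,\qquad
\|A(W)^{-1}\|\ge\frac{\rho\,\phi(m)}{39\,\tau^2},\qquad
1+\|S(W)\|\ge\frac{\phi(m)}{13\,\tau^2}. \tag{4.8}
$$

*Moreover, whatever the norm of $W$,*

$$
\kappa_2(\mathcal K(W))\,\kappa_2(A(W))\ge\frac{\phi(m)}{39}\,\rho^2, \tag{4.9}
$$

*whereas this product is at most $75\rho^2$ for the weight $W_*$.*

*Proof.* Apply Lemma 4.3 to the symmetric matrix of Theorem 4.2, and insert (4.4) into (iii). ∎

For scalar weights there is an explicit example with a larger loss.

**COROLLARY 4.5.** *For every $p\ge2$ and all sufficiently large $\rho$, there is a system with properties* (i) *and* (ii) *of Lemma 4.3 such that, for every real $\gamma$ with $A(\gamma I)$ nonsingular,*

$$
(1+\gamma^2)\big(1+\|S(\gamma I)\|\big)\ge\frac{2p}\pi,\qquad
\kappa_2(\mathcal K(\gamma I))\,\kappa_2(A(\gamma I))\ge\frac p5\,\rho^2.
$$

*Proof.* Take $Z=\operatorname{diag}(\tan\theta_j)$, where $\theta_j=(2j-1-p)\pi/(2p)$ for $j=1,\dots,p$. By (4.1),

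$$
d(Z,\gamma I)=\min_j|\sin(\theta_j+\arctan\gamma)|\le\frac\pi{2p}.
$$

Apply (4.2) and Lemma 4.3. ∎

### 4.3. Remarks on the examples

1. *Sharpness.* For $\gamma=1$ and $\|W-I\|\le1/2$ we have $\tau^2\le13/4$. Since $\nu(1)\le3\rho$, (4.8) shows that both bounds in (3.11) are optimal up to a factor of order $\sqrt{\log(ep^2/m)}$. Corollary 4.5 shows that (2.4) has the optimal order for scalar weights.

2. *Indefiniteness.* The $(1,1)$ block in (4.6) is indefinite, even on the null space of $B^T$. Some indefiniteness of $A$ is necessary for the lower bound on the Schur complement. Indeed, $Z=Y^TAY$, so $A\succeq0$ implies $\gamma\|S(\gamma I)\|\le1$ for all $\gamma>0$.

3. *Nonsymmetric systems.* In the setting of [12, Prop. 2.1], $A$ is general and the $(2,1)$ block is $C^T$. The Schur complement $C^T(A+BWC^T)^{-1}B$ is still $(Z+W)^{-1}$, and every $Z$ occurs, with $A=Z$ and $B=C=I$. The nonsymmetric parts of Theorems 3.5 and 4.2 therefore apply to it.

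## 5. Concluding remarks

We have examined how far a matrix weight can improve on the scalar weight of the augmented Lagrangian method when the $(1,1)$ block may be indefinite. For symmetric weights of norm at most one, the worst-case order of the best attainable $\|S(W)\|$ is as follows.

| Weight | Lower bound | Upper bound |
|---|---|---|
| Scalar | $p$ | $p$ |
| Diagonal | $\sqrt{p/\log p}$ | $p$ |
| $m$ nonzeros, $2p\le m\le p^2$ | $p/\sqrt{m\log(ep^2/m)}$ | $p/\sqrt m$ |
| Dense | $1$ | $1$ |

Enlarging the weight does not avoid the loss. By (4.9), on our examples a weight of any norm needs a constant fraction of all $p^2$ entries to come within a constant factor of the dense weight in the product $\kappa_2(\mathcal K(W))\,\kappa_2(A(W))$.

We have not closed the logarithmic gap in (1.2), nor determined the correct order for diagonal weights. The constant in Theorem 3.5 is far from practical, and it remains to find an inexpensive procedure that produces comparable weights.
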